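# Variable Metric Relaxation Methods: A Sharp Error Bound and a Limit on Over-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goffin showed that every consistent system of $m$ linear inequalities in $R^n$ has an ellipsoidal metric in which the distance to the solution set is at most $n$ times the largest distance to a violated halfspace. We construct a metric in which it is at most $\sqrt n$ times the Euclidean norm of the $n$ largest such distances. This implies Goffin's bound, and the constant is optimal. In this metric, $m$ random relaxation steps multiply the expected squared distance by at most $e^{-1/n}$; Goffin's guarantee for the same number of residual evaluations is $1-n^{-2}$. The metric depends on the whole system, and the cost of finding it is not included in these counts.

We also give systems of $2^{O(n)}$ inequalities on which, in every fixed metric, some starting point requires $\Omega(n^{3/2})$ relaxation steps to halve the distance, for any relaxation parameters in $[0,2]$. Goffin's conjectured rate of order $(1-1/n)^{1/2}$ per step is thus false as a bound uniform over starting points and iterations.

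## 1. Introduction

The speed of a projection method depends on the metric in which the projections are taken. For a system of linear inequalities, the relevant quantity is an error bound in the sense of Agmon [1] and Hoffman [13], which compares the distance $\gamma(x)$ from $x$ to the solution set with the distances $r_i(x)$ to the individual halfspaces. The constant in such a bound may be arbitrarily large in a given metric, and one may ask how small a change of metric can make it.

Goffin [9, Theorems 7.3 and 7.4] proved that every consistent system in $R^n$ has a metric in which
$$\gamma(x)\le n\max_i r_i(x). \tag{1.1}$$
The maximal distance relaxation method [1,17] then converges at the rate $(1-n^{-2})^{1/2}$. He showed in [10] that the ellipsoid method builds a metric in which relaxation is polynomial. In [9, Section 8] he noted that his theory does not cover other rules for selecting the constraint, and conjectured that the best metric and relaxation parameter would give a rate of order $(1-n^{-1})^{1/2}$.

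Later work has studied preconditioning and rescaling for conic systems; see Epelman and Freund [7], Peña, Roshchina and Soheili [19], Dadush, Végh and Zambelli [5], and Xiong and Freund [21]. Leventhal and Lewis [15] and De Loera, Haddock and Needell [6] analyzed random selection rules, whose rates are governed by the constant in $\gamma^2\le\kappa\sum_i r_i^2$. Inequality (1.1) gives $\kappa=n^2$, and we know of no smaller value previously shown to be attainable for every system.

Our main result, Theorem 6.1, is that every consistent system has a metric in which
$$\gamma(x)^2\le n\max_{|I|\le n}\ \sum_{i\in I}r_i(x)^2. \tag{1.2}$$
This contains (1.1), with the same constant. The factor $n$ cannot be lowered, in any metric, for a simplex. Moreover, (1.2) can fail by a factor of order $n$ for the largest inscribed ellipsoid, which is the choice recommended in [9].

To compare the consequences, suppose that the metric is given, and count the residual evaluations needed to halve $\gamma$. Goffin's method needs $O(mn^2)$. Combining (1.1) with smoothing [18] gives $\tilde O(mn)$, and combining it with the method of Carmon, Jambulapati, Jin and Sidford [3] gives $\tilde O(mn^{2/3}+\sqrt m\,n)$, where $\tilde O$ hides logarithms. With (1.2), plain random relaxation halves the root mean square distance in $O(mn)$ evaluations, and its accelerated form does so in $O(m\sqrt n)$. (For dense systems with $m\ge n$, (1.1) and the method of [4], which also samples columns, match the arithmetic cost of the last bound up to logarithms.) The algorithms used here are known; what is new is the error bound.

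Section 2 describes the algorithms and bounds their rates by one condition number. Section 3 reduces the study of that number to a compact polyhedron with an interior. Section 4 defines the metric and proves the geometric inequality behind (1.2). Section 5 shows that, for integer data, the metric can be approximated in polynomial time. That computation calls on linear programming, so the method remains conceptual in the sense of [9]. Section 6 proves the main theorem and its sharpness. Section 7 proves the $\Omega(n^{3/2})$ lower bound which refutes the uniform version of Goffin's conjecture.

## 2. Relaxation methods and a condition number

Consider a consistent system
$$(a^i,x)\le b_i,\qquad i\in M=\{1,\dots,m\},$$
with $a^i\in R^n\setminus\{0\}$ and solution set $P$. A *metric* is a positive definite symmetric matrix $H$. We write $\|\cdot\|$ for the Euclidean norm, and
$$|x|=(x^tH^{-1}x)^{1/2},\qquad |a|_*=(a^tHa)^{1/2}.$$
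Put $\hat a^i=a^i/|a^i|_*$ and $\hat b_i=b_i/|a^i|_*$, and let
$$\gamma(x)=\min_{p\in P}|x-p|,\qquad r_i(x)=\max\{0,(\hat a^i,x)-\hat b_i\}.$$
If $H=TT^t$, the condition number $\mu^*(T^{-1}P)$ of [9] is $\inf_{x\notin P}\max_i r_i(x)/\gamma(x)$.

**Definition 2.1.** Let $y\ne0$, and let $p$ maximize $(y,\cdot)$ over $P$. A *representation of $y$ at $p$* is an identity $y=\sum_{i\in I}\lambda_ia^i$ in which the $\lambda_i$ are positive, the $a^i$ are linearly independent, and the constraints in $I$ are tight at $p$. Its *cost* is
$$\sum_{i\in I}\lambda_i^2|a^i|_*^2\Big/|y|_*^2 .$$
The metric is *$\kappa$-conditioned* if every such pair $(y,p)$ has a representation of cost at most $\kappa$.

The link between multipliers and error bounds is classical [13].

**Lemma 2.2.** Let $x\notin P$, let $p$ be the nearest point of $P$, and put $y=H^{-1}(x-p)$. Then $p$ maximizes $(y,\cdot)$ over $P$. If $y$ has a representation at $p$ with index set $I$ and cost at most $\kappa$, then
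$$\gamma(x)^2\le\kappa\sum_{i\in I}r_i(x)^2 .$$

*Proof.* The first statement is the optimality condition for $p$. Since $|y|_*=\gamma(x)$,
$$\gamma(x)^2=(y,x-p)=\sum_{i\in I}\lambda_i\big((a^i,x)-b_i\big)\le\sum_{i\in I}\lambda_i|a^i|_*\,r_i(x)\le\sqrt\kappa\,\gamma(x)\Big(\sum_{i\in I}r_i(x)^2\Big)^{1/2}.$$
QED

A *relaxation step* on constraint $i$, with parameter $\rho\in[0,2]$, replaces $x$ by
$$x_+=x-\rho\,r_i(x)H\hat a^i .$$
If $r_i(x)>0$ and $p\in P$, then $(\hat a^i,x-p)\ge r_i(x)$. Expanding the square gives the Fejér inequality
$$|x_+-p|^2\le|x-p|^2-\rho(2-\rho)r_i(x)^2,\qquad p\in P. \tag{2.1}$$

For the algorithms we assume $m\ge2$. Each residual evaluation, and each update, costs $O(n)$ operations once the vectors $\hat a^i$ and $H\hat a^i$ are stored.

**Algorithm 1:** relaxation with samples of size $\beta$ [6].

1. Draw a uniformly random subset $B\subset M$ of size $\beta$.
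2. Choose $i\in B$ with $r_i(x)$ largest.
3. Take a relaxation step on $i$, and return to 1.

For $\beta=m$ this is Goffin's method, and for $\beta=1$ it is the random method of [15] with normalized rows.

**Theorem 2.3.** If $H$ is $\kappa$-conditioned, the iterates of Algorithm 1 satisfy
$$E\,\gamma(x^q)^2\le\Big(1-\frac{\rho(2-\rho)}{\kappa N_\beta}\Big)^q\gamma(x^0)^2,\qquad N_\beta=\frac m\beta\Big(1+\frac{(n-1)(\beta-1)}{m-1}\Big).$$
Here $N_1=m$, $N_m=n$, and $N_\beta\le m/\beta+n-1$.

*Proof.* Fix $x\notin P$, take $I$ from Lemma 2.2, and let $X=|B\cap I|$. Since $|I|\le n$, for $i\in I$ we have
$$E[X\mid i\in B]\le1+(n-1)(\beta-1)/(m-1).$$
When $X>0$, the maximum of $r_i(x)^2$ over $B$ is at least its average over $B\cap I$. By Jensen's inequality,
$$E\max_{i\in B}r_i(x)^2\ge\sum_{i\in I}r_i(x)^2\,\frac\beta m\,E[X^{-1}\mid i\in B]\ge\frac{\gamma(x)^2}{\kappa N_\beta}.$$
Apply (2.1) with $p$ nearest to $x$, and iterate. QED

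The second algorithm is the accelerated coordinate method APPROX of Fercoq and Richtárik [8], applied to Hildreth's dual [12] of the projection problem and written in the original variables.

**Algorithm 2:** one accelerated round, starting from $x^0$.

1. Set $x=z=x^0$, $\zeta=0\in R^m$ and $\theta=1/m$.
2. Put $\tilde x=(1-\theta)x+\theta z$, draw $i\in M$ uniformly, and let
$$\delta=\max\{-\zeta_i,\ ((\hat a^i,\tilde x)-\hat b_i)/(m\theta)\}.$$
3. Set $\zeta_i\leftarrow\zeta_i+\delta$, $z\leftarrow z-\delta H\hat a^i$ and $x\leftarrow\tilde x-m\theta\delta H\hat a^i$. Then set $\theta\leftarrow(\sqrt{\theta^4+4\theta^2}-\theta^2)/2$.
4. Stop after $q=\lceil4m\sqrt{\kappa+1}\,\rceil$ steps; otherwise return to 2.

**Theorem 2.4.** If $H$ is $\kappa$-conditioned, the final point of Algorithm 2 satisfies $E\,\gamma(x)^2\le\gamma(x^0)^2/4$.

*Proof.* We use the following case of [8, Theorem 3]. Let $D$ be a convex quadratic on $R^m$ whose Hessian has unit diagonal, and let $u^*$ minimize $D$ over $u\ge0$. Then APPROX, started at $0$ and using one uniformly drawn coordinate per step, produces $u^q\ge0$ with
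$$E\,D(u^q)-D(u^*)\le\frac{4m^2}{(q-1+2m)^2}\Big[\Big(1-\frac1m\Big)\big(D(0)-D(u^*)\big)+\frac12\|u^*\|^2\Big]. \tag{2.2}$$

We may assume $x^0\notin P$. Put $x(u)=x^0-H\sum_iu_i\hat a^i$ and
$$D(u)=\tfrac12\Big|\sum_iu_i\hat a^i\Big|_*^2-\sum_iu_i\big((\hat a^i,x^0)-\hat b_i\big).$$
The Hessian has unit diagonal, and $\partial_iD(u)=\hat b_i-(\hat a^i,x(u))$. Thus Algorithm 2 is APPROX for $D$, with $x=x(u^q)$ and $z=x(\zeta)$.

If $p\in P$ is nearest to $x^0$, expansion gives
$$D(u)+\tfrac12\gamma(x^0)^2=\tfrac12|x(u)-p|^2+\sum_iu_i\big(\hat b_i-(\hat a^i,p)\big).$$
For $u\ge0$, the right side is at least $\gamma(x(u))^2/2$. A representation of $H^{-1}(x^0-p)$ of cost at most $\kappa$ gives a vector $u^*\ge0$ at which the right side vanishes, with $\|u^*\|^2\le\kappa\gamma(x^0)^2$. Now (2.2) yields
$$E\,\gamma(x)^2\le4m^2q^{-2}(1+\kappa)\gamma(x^0)^2\le\gamma(x^0)^2/4 .$$
QED

## 3. Representations under perturbation

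The set $P$ may be unbounded or may have no interior. As in [9, Section 3], we enlarge it slightly and intersect it with a cube. For $w\ge0$ and $I\subset M$, let
$$P_w=\{x:(a^i,x)\le b_i+w,\ i\in M\},\qquad F_w(I)=\{x\in P_w:(a^i,x)=b_i+w,\ i\in I\}.$$

**Lemma 3.1.** There are $w>0$ and $c>0$ with the following property. Whenever $F_w(I)$ is nonempty, $F_0(I)$ is nonempty and $F_w(I)$ meets the open cube $\|x\|_\infty<c$.

*Proof.* For each $I$, the set $\{w\ge0:F_w(I)\ne\emptyset\}$ is a projection of a polyhedron, hence closed. If it is nonempty and omits $0$, its minimum is positive. Choose $w>0$ below all these finitely many minima. Then choose a point in each nonempty $F_w(I)$, and take $c$ larger than their $\|\cdot\|_\infty$ norms. QED

Fix such $w$ and $c$, and put
$$K=P_w\cap\{x:\|x\|_\infty\le c\}.$$
The set $P_w$ has an interior, and it meets the open cube (take $I=\emptyset$). Hence $K$ is a compact polyhedron with an interior.

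**Lemma 3.2.** If $y\ne0$ and $p$ maximizes $(y,\cdot)$ over $P$, then $y$ has a representation at $p$ whose index set $I$ satisfies $F_w(I)\cap K\ne\emptyset$.

*Proof.* Since $(y,\cdot)$ is bounded above on $P$, the vector $y$ is a nonnegative combination of the $a^i$. Thus the program $\max\{(y,x):x\in P_w\}$ and its dual are both feasible. Take a basic optimal dual solution $\lambda$, with support $I$. Then $y=\sum_{i\in I}\lambda_ia^i$, and these $a^i$ are linearly independent.

By complementary slackness, $F_w(I)$ is nonempty. By Lemma 3.1 it meets $K$, and there is a point $p'\in F_0(I)$. Therefore
$$\sum_{i\in I}\lambda_i\big(b_i-(a^i,p)\big)=(y,p'-p)\le0.$$
Every term on the left is nonnegative, so all constraints in $I$ are tight at $p$. QED

## 4. An ellipsoid defined by pairs of constraints

Write all $m+2n$ inequalities defining $K$ as
$$s_j(x)=h_j-(g^j,x)\ge0,\qquad j\in J.$$
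We choose a center $\bar x$ and a positive semidefinite matrix $H$ to maximize $\det H$ subject to
$$(g^i,Hg^j)+s_i(\bar x)s_j(\bar x)\ge0\qquad\text{for all }i,j\in J. \tag{4.1}$$

This is a moment form of the semidefinite approximation to the smallest circumscribed ellipsoid studied by Mittal and Hanasusanto [16]. The next proof is the usual determinant argument, which goes back to John [14].

**Lemma 4.1.** This problem has a unique solution. Its matrix $H$ is positive definite, and
$$|x-\bar x|^2\le n\qquad\text{for all }x\in K. \tag{4.2}$$

*Proof.* Put
$$\ell_j=\begin{pmatrix}h_j\\-g^j\end{pmatrix},\qquad Y=\begin{pmatrix}1&\bar x^t\\ \bar x&H+\bar x\bar x^t\end{pmatrix}.$$
Then $\det Y=\det H$, and the left side of (4.1) is $\ell_i^tY\ell_j$. We are therefore maximizing $\det Y$ over the closed convex set
$$\mathcal Y=\{Y\succeq0:\ Y_{00}=1,\ \ell_i^tY\ell_j\ge0\text{ for all }i,j\in J\}.$$
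Two opposite facets of the cube give $Y_{ll}\le c^2$ for $1\le l\le n$, so $\mathcal Y$ is compact.

For $x\in K$, the matrix $Y_x=\binom1x\binom1x^t$ belongs to $\mathcal Y$. The average of these matrices over $n+1$ affinely independent points of $K$ is positive definite. Hence a maximizer exists and is positive definite. It is unique because $\ln\det$ is strictly concave.

At the maximizer $Y$, the derivative of $\ln\det$ in the direction $Y_x-Y$ is nonpositive. This says that
$$n+1\ge\operatorname{Tr}(Y^{-1}Y_x)=1+(x-\bar x)^tH^{-1}(x-\bar x).$$
QED

Together, (4.1) and (4.2) limit the cancellation which can occur among normals at one point.

**Theorem 4.2.** Let $y^1,\dots,y^k$ be nonnegative multiples of normals $g^j$ of constraints which are all tight at one point $z\in K$. Put $y=y^1+\dots+y^k$. In the metric of Lemma 4.1,
$$\sum_{i=1}^k|y^i|_*^2\le\Big(n+1-\frac nk\Big)|y|_*^2 .$$

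*Proof.* Let $t_i=(y^i,z-\bar x)$. A constraint which is tight at $z$ has $s_j(\bar x)=(g^j,z-\bar x)$. Multiplying (4.1) by the nonnegative coefficients therefore gives $(y^i,Hy^j)\ge-t_it_j$. Consequently
$$\sum_i|y^i|_*^2-|y|_*^2=-\sum_{i\ne j}(y^i,Hy^j)\le\Big(\sum_it_i\Big)^2-\sum_it_i^2\le\Big(1-\frac1k\Big)\Big(\sum_it_i\Big)^2 .$$
By (4.2), $(\sum_it_i)^2=(y,z-\bar x)^2\le n|y|_*^2$. QED

The smallest ellipsoid containing $K$ would serve equally well. John's conditions [14] express it as $|x-\bar x|^2\le n$, where $\bar x$ and $H$ are the mean and covariance of a probability distribution on $K$. The left side of (4.1) is then the expectation of $s_is_j$, which is nonnegative. That ellipsoid is hard to compute from inequalities (see [16]), which is the reason for using (4.1).

## 5. Integer data

**Lemma 5.1.** Suppose that the system has integer data of total length $L$, and let $\varepsilon\in(0,1)$. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can find $w$ and $c$ as in Lemma 3.1, and a rational matrix $H'$ with
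$$(1-\varepsilon)H\preceq H'\preceq(1+\varepsilon)H,$$
where $H$ is the matrix of Lemma 4.1.

*Proof.* Below, "poly" stands for fixed polynomials in $L$. The positive minima in Lemma 3.1 are values of linear programs of polynomial size, so they are at least $2^{-\mathrm{poly}}$. We may thus take $w=2^{-\mathrm{poly}}$ in advance. Every nonempty $F_w(I)$ then contains a point of polynomial size, so we may take $c=2^{\mathrm{poly}}$.

Within the affine space $Y_{00}=1$, consider
$$\mathcal B=\{(Y,t):Y\in\mathcal Y,\ t\ge0,\ t^{n+1}\le\det Y\}.$$
This set is convex because $\det^{1/(n+1)}$ is concave. It lies in a ball of radius $2^{\mathrm{poly}}$, and membership of a rational point can be tested in polynomial time.

Linear programming gives $n+1$ affinely independent interior points of $K$ of polynomial size. The average $Y^0$ of their matrices $Y_x$ is positive definite and satisfies $\ell_i^tY^0\ell_j>0$ for all $i,j$. So $\mathcal B$ contains a ball of radius $2^{-\mathrm{poly}}$ around the known point $(Y^0,\frac12\min\{1,\det Y^0\})$.

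Given a membership test, an outer radius and a known inner ball, a linear function can be approximately maximized over a convex body in polynomial time [11, Section 4.3]. Let $(Y^*,t^*)$ maximize $t$ over $\mathcal B$. In time polynomial in $L$ and $\log(1/\delta)$, we obtain a rational point within $\delta$ of some $(Y',t')\in\mathcal B$ with $t'\ge t^*-\delta$. Since $t^*\ge2^{-\mathrm{poly}}$, for $\delta\le t^*/2$ we have
$$\ln\det Y^*-\ln\det Y'\le2^{\mathrm{poly}}\delta .$$

All eigenvalues of matrices in $\mathcal Y$ are at most $R=1+nc^2$. Hence the second derivative of $\ln\det$ in a direction $V$ is at most $-R^{-2}\operatorname{Tr}V^2$. It follows that $\operatorname{Tr}(Y'-Y^*)^2\le2^{\mathrm{poly}}\delta$.

Finally, $H$ is a quadratic function of $Y^*$. Its eigenvalues are at most $R$ and its determinant is at least $\det Y^0$, so its least eigenvalue is at least $2^{-\mathrm{poly}}$. It suffices to take $\delta=\varepsilon^22^{-\mathrm{poly}}$. QED

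## 6. The sharp error bound and the resulting rates

**Theorem 6.1.** Every consistent system of linear inequalities in $R^n$ has an $n$-conditioned metric $H$ with the following property. Let $x\notin P$, and let $k$ be the codimension in $R^n$ of the smallest face of $P$ containing the point of $P$ nearest to $x$. Then there is a set $I$ of at most $k$ constraints such that
$$\gamma(x)^2\le\Big(n+1-\frac nk\Big)\sum_{i\in I}r_i(x)^2\le n\sum_{i\in I}r_i(x)^2. \tag{6.1}$$
For integer data, a rational metric for which these statements hold with an extra factor $1+\varepsilon$ can be computed in time polynomial in $L$ and $\log(1/\varepsilon)$.

*Proof.* Take $K$ from Section 3 and $H$ from Lemma 4.1. Let $p$ maximize $(y,\cdot)$ over $P$, with $y\ne0$. Lemma 3.2 gives a representation of $y$ at $p$ whose perturbed constraints are all tight at a point of $K$. By Theorem 4.2, its cost is at most $n+1-n/|I|$.

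The normals indexed by $I$ are independent and their constraints are tight at $p$. So $|I|$ is at most the codimension of the smallest face containing $p$, which is at most $n$. Thus $H$ is $n$-conditioned, and Lemma 2.2 gives (6.1).

Representations do not depend on the metric. If $(1-\varepsilon')H\preceq H'\preceq(1+\varepsilon')H$, replacing $H$ by $H'$ multiplies their costs by at most $(1+\varepsilon')/(1-\varepsilon')$. The last statement follows from Lemma 5.1 with $\varepsilon'=\varepsilon/3$, and Lemma 2.2 applied to $H'$. QED

Bounding each term in (6.1) by the largest gives
$$\max_ir_i(x)\ge\frac{\gamma(x)}{\sqrt{k(n+1)-n}}\ge\frac{\gamma(x)}n. \tag{6.2}$$
The outer inequality is Goffin's bound $\mu^*\ge1/n$. The first inequality is strictly stronger whenever the nearest point is not a vertex.

**Corollary 6.2.** In the metric of Theorem 6.1, with $\rho=1$, the following hold from every starting point.

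1. A maximal distance step multiplies $\gamma^2$ by at most $1-1/(k(n+1)-n)$, where $k$ is the codimension associated with the current point.
2. Algorithm 1 with $\beta=\lceil m/n\rceil$ satisfies $E\,\gamma(x^q)^2\le(1-1/(2n^2))^q\gamma(x^0)^2$.
3. Algorithm 1 with $\beta=1$ satisfies $E\,\gamma(x^q)^2\le(1-1/(mn))^q\gamma(x^0)^2$. In particular, $m$ steps give a factor of at most $e^{-1/n}$.
4. Each round of Algorithm 2 takes $\lceil4m\sqrt{n+1}\,\rceil$ steps and multiplies $E\,\gamma^2$ by at most $1/4$.

*Proof.* Statement 1 follows from (6.2) and (2.1). The others are Theorems 2.3 and 2.4 with $\kappa=n$. QED

The constant $n$ cannot be lowered, even if the sum in (6.1) is extended to all constraints.

**Theorem 6.3.** Let $P$ be an $n$-dimensional simplex, given by its $m=n+1$ facets. In every metric there is a point $x\notin P$ with
$$\gamma(x)^2\ge n\sum_{i\in M}r_i(x)^2 .$$
At this point, one step of Algorithm 1 with $\beta=1$ satisfies $E\,\gamma(x_+)\ge(1-\rho/(mn))\gamma(x)$.

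*Proof.* There are positive $\pi_i$ with $\sum_i\pi_i\hat a^i=0$. Number the facets so that $\pi_{n+1}$ is smallest. Let $\sigma$ be the minimum of $|\sum_{i\le n}u_i\hat a^i|_*^2$ over $u\ge0$ with $\|u\|=1$. Independence gives $\sigma>0$. Taking $u$ proportional to $(\pi_1,\dots,\pi_n)$ gives
$$\sigma\le\pi_{n+1}^2\Big/\sum_{i\le n}\pi_i^2\le1/n.$$

Let $u$ be a minimizer, with support $I$, and put $y=\sum u_i\hat a^i$. Stationarity gives $(\hat a^i,Hy)=\sigma u_i$ for $i\in I$. Choose $p\in P$ at which exactly the constraints in $I$ are tight, and put $x=p+\delta Hy$ with $\delta>0$ small. Then $\gamma(x)=\delta\sqrt\sigma$. Also $r_i(x)=\delta\sigma u_i$ on $I$, and $r_i(x)=0$ elsewhere. Thus $\sum_ir_i(x)^2=\sigma\gamma(x)^2$, which proves the first claim.

For the second, $(y,\cdot)\le(y,p)$ holds on $P$, so
$$E\,\gamma(x_+)\ge\frac{E\,(y,x_+-p)}{\sqrt\sigma}=\frac{\delta\sigma-\rho\delta\sigma^2/m}{\sqrt\sigma}=\Big(1-\frac{\rho\sigma}m\Big)\gamma(x).$$
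QED

**Example 6.4.** The largest inscribed ellipsoid need not satisfy Theorem 6.1. Let $n\ge3$, and let $e^j$ denote the coordinate vectors. Take a regular simplex circumscribed about the unit ball, with a vertex at $ne^1$, and add the two constraints
$$\frac2n\,x_1\pm\sqrt{1-\frac4{n^2}}\;x_2\le1.$$
They hold on the unit ball, which therefore remains the largest inscribed ellipsoid. Their sum gives $x_1\le n/2$, and they are the only constraints tight at $(n/2)e^1$. At $x=(n/2+\delta)e^1$, with $\delta>0$ small, we get
$$\gamma(x)^2=\delta^2=\frac{n^2}8\sum_ir_i(x)^2.$$

## 7. The limits of over-relaxation

Corollary 6.2 attains the order of rate conjectured in [9] for each $m$ residual evaluations, which is the work of one maximal distance step. We now show that this rate cannot be guaranteed for each relaxation step. The system below contains many groups of constraints, and every metric is unsuitable for one of them.

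Let $n$ be large, and put $d=\lfloor n/2\rfloor$ and $k=\lfloor n/42\rfloor$, so that $d\ge21k$. Form the pairs of coordinates $\Pi_l=\{2l-1,2l\}$ for $1\le l\le d$. A *label* is a pair $\alpha=(l,S)$, where $S\subset\{1,\dots,n\}\setminus\Pi_l$ and $|S|=k$.

To each label assign a Euclidean unit vector $p^\alpha$ whose two entries on $\Pi_l$ are positive and rational, and whose other entries vanish. Choose these vectors to be all distinct. Define the box
$$X_\alpha=\{\eta:\ \eta_j=6p^\alpha_j\text{ for }j\in\Pi_l,\ \ |\eta_j|\le3\text{ for }j\notin\Pi_l\}.$$
Group $\alpha$ consists of the constraints
$$(\eta+\mathbf 1_S-ke^j,\ x)\le6,\qquad j\in S,\quad\eta\text{ a vertex of }X_\alpha, \tag{7.1}$$
where $\mathbf 1_S$ is the indicator vector of $S$.

The system is the union of all groups. It has at most $n^24^n$ constraints, and the origin satisfies them strictly. Let $C_\alpha$ be the convex hull of the normals in group $\alpha$. The average of $\mathbf 1_S-ke^j$ over $j\in S$ is zero, so $X_\alpha\subset C_\alpha$.

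**Lemma 7.1.** The point $p^\alpha$ is feasible, and the constraints tight at it are exactly those of group $\alpha$.

*Proof.* Let $a$ be a normal of group $\alpha'$. If $\alpha$ and $\alpha'$ use the same pair of coordinates, then $(a,p^\alpha)=6(p^{\alpha'},p^\alpha)$. This is at most $6$, with equality exactly when $\alpha'=\alpha$. Otherwise, the entries of $a$ on the support of $p^\alpha$ are at most $4$, so $(a,p^\alpha)\le4\sqrt2<6$. QED

We need the restricted invertibility theorem of Bourgain and Tzafriri [2], in the form of Spielman and Srivastava [20, Theorem 2, with $\epsilon=1/2$]. If $Q$ is an orthogonal projector of rank $4k$ on $R^n$, there is a set $S$ of $k$ coordinates such that
$$\|Qz\|^2\ge(k/n)\|z\|^2\qquad\text{for every }z\text{ supported on }S. \tag{7.2}$$
Put
$$\Lambda=\frac{k^{3/2}}{14\sqrt n},\qquad s_0=\Big\lfloor\frac{k^3}{144n^2}\Big\rfloor .$$
Both quantities are of order $n$.

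**Lemma 7.2.** For every metric there is a label $\alpha$ with the following property. Let $v$ minimize $|\cdot|_*$ over $C_\alpha$. If $1\le s\le s_0$, every convex combination $u$ of at most $s$ normals of group $\alpha$ satisfies
$$|u|_*\ge\Lambda s^{-1/2}|v|_* .$$

*Proof.* Let $Q$ be the orthogonal projector onto the span of orthonormal eigenvectors for the $4k$ largest eigenvalues of $H$. Let $\sigma^2$ be the least of these eigenvalues. Then
$$|a|_*\ge\sigma\|Qa\|\ \text{ for all }a,\qquad |a|_*\le\sigma\|a\|\ \text{ if }Qa=0. \tag{7.3}$$
Choose $S$ by (7.2). At least $d-k\ge20k$ pairs are disjoint from $S$. Since $\operatorname{Tr}Q=4k$, on one of these pairs, $\Pi_l$, the diagonal entries of $Q$ sum to at most $1/5$. Take $\alpha=(l,S)$.

We first bound $|v|_*$. Let $U$ be the $n\times2$ matrix with columns $e^{2l-1}$ and $e^{2l}$. Then $G=I_2-U^tQU\succeq\frac45I_2$. Define
$$\eta^0=6(I_n-Q)UG^{-1}U^tp^\alpha .$$
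We have $Q\eta^0=0$ and $U^t\eta^0=6U^tp^\alpha$. Moreover,
$$\|\eta^0\|^2=36\,(U^tp^\alpha,\ G^{-1}U^tp^\alpha)\le45.$$
The entries on $\Pi_l$ contribute $36$ to this sum of squares, so each other entry is at most $3$ in absolute value. Hence $\eta^0\in X_\alpha\subset C_\alpha$, and (7.3) gives $|v|_*\le\sqrt{45}\,\sigma\le7\sigma$.

Now write $u=\eta+\mathbf 1_S-kz$, where $\eta\in X_\alpha$ and $z$ is a probability vector supported on at most $s$ coordinates of $S$. Then $\|z\|\ge s^{-1/2}$ and $\|\eta+\mathbf 1_S\|\le6\sqrt n$. By (7.2) and $s\le s_0$,
$$\|Qu\|\ge\frac{k^{3/2}}{\sqrt{ns}}-6\sqrt n\ge\frac{k^{3/2}}{2\sqrt{ns}}.$$
The lemma follows from (7.3) and $\sigma\ge|v|_*/7$. QED

**Theorem 7.3.** There are absolute constants $c_0>0$ and $n_0$ such that the following holds for the system (7.1) when $n\ge n_0$. For every metric there is a point $x^0\notin P$ such that, for every $\bar\rho\in(0,2]$, every sequence of relaxation steps from $x^0$ with parameters in $[0,\bar\rho]$ satisfies
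$$\gamma(x^q)\ge\tfrac12\gamma(x^0)\qquad\text{for all }q\le c_0\max\{n^{3/2},\ (2-\bar\rho)n^2\}.$$
The constraint and the parameter may be chosen arbitrarily at each step.

*Proof.* Take $\alpha$ and $v$ from Lemma 7.2. Since $(v,p^\alpha)=6$, we have $v\ne0$. By minimality, $(a,Hv)\ge|v|_*^2$ for every normal $a$ of group $\alpha$. Let $\mathcal D$ be the set of these normals for which equality holds. Then $v$ lies in the convex hull of $\mathcal D$.

Put
$$p=p^\alpha+\varepsilon\big(|v|_*^2\,p^\alpha/6-Hv\big).$$
For $a$ in group $\alpha$ we have $(a,p)=6+\varepsilon(|v|_*^2-(a,Hv))$. By Lemma 7.1, for small $\varepsilon>0$ the point $p$ is feasible and its tight constraints are exactly those in $\mathcal D$.

Choose $\delta>0$ so that all other constraints hold on the ball $|x-p|\le\delta|v|_*$, and start at $x^0=p+\delta Hv$. Since $(v,x-p)\le0$ on $P$, we have $\gamma(x^0)=\delta|v|_*$.

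By (2.1), all iterates stay in this ball. Each step therefore has the form
$$x^{j+1}=x^j-\tau_jHa_{(j)},\qquad\tau_j\ge0,\quad a_{(j)}\in\mathcal D.$$
Let $Z_q=\sum_{j<q}\tau_j$. Since $(v,Ha_{(j)})=|v|_*^2$,
$$\gamma(x^q)\ge\frac{(v,x^q-p)}{|v|_*}=\Big(1-\frac{Z_q}\delta\Big)\gamma(x^0). \tag{7.4}$$
It remains to bound $Z_q$, which we do in two ways.

Consider at most $s_0$ consecutive steps whose coefficients $\tau_j$ sum to $Z$. By Lemma 7.2, their total displacement has length at least $Z\Lambda s_0^{-1/2}|v|_*$. It cannot exceed the diameter $2\delta|v|_*$ of the ball. Splitting the first $q$ steps into such blocks gives
$$\frac{Z_q}\delta\le\Big\lceil\frac q{s_0}\Big\rceil\frac{2\sqrt{s_0}}\Lambda=O\big(qn^{-3/2}+n^{-1/2}\big). \tag{7.5}$$

Next suppose that $\bar\rho<2$. Summing (2.1) gives
$$\sum_{j<q}|x^{j+1}-x^j|^2\le\frac2{2-\bar\rho}\,\delta^2|v|_*^2 .$$
Lemma 7.2 with $s=1$ gives $|x^{j+1}-x^j|\ge\tau_j\Lambda|v|_*$. By the Cauchy–Schwarz inequality,
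$$\frac{Z_q}\delta\le\frac1\Lambda\sqrt{\frac{2q}{2-\bar\rho}}. \tag{7.6}$$
For $c_0$ small and $n_0$ large, (7.5) or (7.6) gives $Z_q\le\delta/2$ throughout the stated range. The theorem follows from (7.4). QED

Suppose that some metric and relaxation parameters in $[0,2]$ gave, on this system,
$$\gamma(x^q)\le C(1-c_1/n)^{q/2}\gamma(x^0)\qquad\text{for all }x^0\text{ and }q,$$
with $c_1>0$ fixed. Taking $q=\lfloor c_0n^{3/2}\rfloor$ forces $C\ge e^{\Omega(\sqrt n)}$. The distance bounds of [9] are of this uniform kind, with $C=1$. In that sense the conjecture is false, even if $C$ may be a polynomial in $n$.

The theorem makes no claim about the limiting rate as $q\to\infty$. When $P$ has an interior, the maximal distance method with $\rho=2$ eventually terminates [17].

## 8. Conclusions

A change of metric can always bring the constant in $\gamma^2\le\kappa\sum_ir_i^2$ down to $n$, and in general no further. This strengthens Goffin's theorem and extends it to random selection rules, with a saving of a factor of order $n$ in residual evaluations, or $n^{3/2}$ with acceleration.

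For the maximal distance method in the best fixed metric, the worst-case number of steps needed to halve the distance is of order $n^2$ for each fixed $\rho\in(0,2)$, by Theorems 2.3, 6.1 and 7.3. If $\rho\in(0,2]$ may depend on the system, that number lies between orders $n^{3/2}$ and $n^2$. We have not determined its exact order, nor whether the lower bound for such $\rho$ holds with polynomially many constraints.
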